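# A Short Convergence Proof of the Stochastic Linearized Augmented Lagrangian Method for Decentralized Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (NeurIPS 2022) introduced the stochastic linearized augmented Lagrangian method (SLAM) for bilevel optimization over a graph of $n$ nodes. Their main theorem bounds four Karush-Kuhn-Tucker (KKT) residuals by $\mathcal O(1/\sqrt{nT})$ after $T$ iterations. We give a self-contained proof of this rate from two elementary lemmas and one descent inequality.

The printed theorem needs one correction. Its proof uses the identity that the local implicit gradients average to the true gradient. The stated hypotheses do not imply this identity, and without it the theorem is false. We prove a bound that holds with or without the identity, recover all four rates when it holds, and show that the additional term is otherwise unavoidable.

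## 1 Introduction

Let $n\ge2$ nodes communicate along the edges $\mathcal E$ of a connected graph. The decentralized bilevel optimization (DBO) problem of Lu et al. [1] is

$$
\begin{aligned}
\min_{x_1,\dots,x_n}\ \ &\frac1n\sum_{i=1}^n f_i\big(x_i,\bar y_1^*(\mathbf x),\dots,\bar y_m^*(\mathbf x)\big)\\
\text{s.t.}\ \ &x_i=x_j\quad\forall (i,j)\in\mathcal E,\qquad
\bar y_k^*(\mathbf x)=\arg\min_{y}\frac1n\sum_{i=1}^n g_{i,k}(x_i,y)\quad\forall k\in[m].
\end{aligned}\tag{1}
$$

The upper level (UL) losses $f_i$ may be nonconvex, and the lower level (LL) losses $g_{i,k}$ are strongly convex in $y$. Meta-learning and multi-agent actor-critic methods motivate this model. Our subject is Theorem 1 of [1], which bounds the UL gradient, the LL error and the two consensus violations of SLAM.

**Related Theoretical Works.** The analysis in [1] is the only one of SLAM that we know. It uses eight lemmas, including separate estimates for primal increments, dual increments and second differences. Its LL argument follows Chen, Sun and Yin [2], who track the distance to the moving LL solution $y^*(x)$ using Lipschitz continuity of $\nabla y^*$. Shen and Chen [3] generalized that argument, and Huang et al. [4] removed the smoothness requirement on $y^*$. These works have no consensus dynamics over a graph. Later decentralized analyses, such as those of D-SOBA [5], SPARKLE [6] and S³LDBO [7], concern different algorithms.

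Our ingredients have the following precedents.

- Yang et al. [8, 9] use the outer objective plus the inner optimality gap as a potential for minimax problems. Huang [10] uses the LL gap in bilevel problems.
- Our consensus estimate is a discrete passivity argument for proportional-integral consensus, in the spirit of Hatanaka et al. [11].
- Separating averages from deviations is standard [12], and shifting the dual variable by local gradients appears in [13].
- Chen et al. [14, 15] explain that local implicit gradients need not average to the global one. We show that this obstruction survives the Hessian hypothesis of [1].

Table 1: The two proofs compared.

| | Lu et al. [1] | This work |
|---|---|---|
| Supporting lemmas | eight | two |
| LL error | contraction and drift recursions | controlled by one block of the potential's gradient |
| Lipschitz continuity of $\nabla y^*$ | used | not used |
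| Consensus | four lemmas on primal and dual differences | one deterministic inequality for both levels |
| Bound on the size of the iterates | used | not used |

**Main Contributions of This Work.**

► We show that the network average of SLAM performs inexact stochastic gradient descent (SGD) on a single smooth function. One descent inequality then controls both levels.

► We bound both consensus errors by the same energy inequality, without assuming bounded LL gradient dissimilarity. For a fixed network they are $\mathcal O(1/T)$, which improves on the rate stated in [1].

► We identify the hypothesis missing from [1, Theorem 1] and show that it cannot be omitted.

The full proof is in the supplement and uses no result from the works above.

## 2 Decentralized Bilevel Optimization Framework

**Problem formulation.** Put $y=(y_1,\dots,y_m)$ and $g_i(x,y)=\sum_k g_{i,k}(x,y_k)$. This merges the LL tasks without changing the problem or the algorithm. A bound for the merged variable also bounds each task, so we drop $k$ and write $y_i$ for node $i$'s copy of $y$. Define

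$$
f=\frac1n\sum_i f_i,\qquad g=\frac1n\sum_i g_i,\qquad y^*(x)=\arg\min_y g(x,y),\qquad F(x)=f(x,y^*(x)).
$$

For a network vector $\mathbf u=(u_1,\dots,u_n)$, let

$$
\bar u=\frac1n\sum_i u_i,\qquad \tilde{\mathbf u}=(u_i-\bar u)_{i=1}^n,\qquad |\mathbf u|^2=\frac1n\sum_i\|u_i\|^2 .
$$

For an ordinary vector, $|u|=\|u\|$. Let $\mathbf A$ be the incidence matrix and $\mathbf L=\mathbf A^T\mathbf A$, both acting blockwise. The smallest positive and the largest eigenvalue of $\mathbf L$ are $\sigma_{\min}$ and $\sigma_{\max}$.

**Algorithm.** Node $i$ uses the local implicit gradient

$$
D_i=\nabla_xf_i-\nabla^2_{xy}g_i\,[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i .\tag{2}
$$

In the Hessian-free case, where $\nabla F(x)=\nabla_xf(x,y^*(x))$, it uses $D_i=\nabla_xf_i$. Our proof needs only that the $D_i$ are bounded and Lipschitz.

Let $h_{g,i}^r$ estimate $\nabla_yg_i(x_i^r,y_i^r)$, and let $h_{f,i}^r$ estimate $D_i(x_i^r,y_i^{r+1})$. With step sizes $a=1/\alpha$, $b=1/\beta$ and parameters $\rho,\gamma>0$, SLAM is

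$$
\begin{aligned}
\mathbf y^{r+1}&=\mathbf y^r-b\,(\mathbf h_g^r+\gamma\mathbf A^T\boldsymbol\omega^r+\rho\gamma\mathbf L\mathbf y^r),&
\boldsymbol\omega^{r+1}&=\boldsymbol\omega^r+\tfrac\rho\gamma\mathbf A\mathbf y^{r+1},\\
\mathbf x^{r+1}&=\mathbf x^r-a\,(\mathbf h_f^r+\gamma\mathbf A^T\boldsymbol\lambda^r+\rho\gamma\mathbf L\mathbf x^r),&
\boldsymbol\lambda^{r+1}&=\boldsymbol\lambda^r+\tfrac\rho\gamma\mathbf A\mathbf x^{r+1}.
\end{aligned}\tag{3}
$$

The initial points $\mathbf x^1,\mathbf y^1$ are arbitrary and deterministic, and both multipliers start at zero. As in [1], set $\tau_f=\alpha/\gamma$ and $\tau_g=\beta/\gamma$.

**Two views of the iteration.** Averaging (3) over the nodes gives

$$
\bar x^{r+1}=\bar x^r-a\bar h_f^r,\qquad \bar y^{r+1}=\bar y^r-b\bar h_g^r.\tag{4}
$$

Each line of (3) is also an instance of the linear system

$$
\mathbf u^{r+1}=\mathbf W\mathbf u^r-\eta(\mathbf z^r+\mathbf h^r),\qquad
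\mathbf z^{r+1}=\mathbf z^r+\rho\mathbf L\mathbf u^{r+1},\qquad \mathbf z^1=0,\tag{5}
$$

where $\mathbf W=\mathbf I-(\rho/\tau)\mathbf L$. Here $(\mathbf u,\mathbf z,\eta,\tau)$ is $(\mathbf x,\gamma\mathbf A^T\boldsymbol\lambda,a,\tau_f)$ or $(\mathbf y,\gamma\mathbf A^T\boldsymbol\omega,b,\tau_g)$. In both cases $\eta\tau=1/\gamma$.

## 3 Theoretical Convergence Results

### 3.1 Assumptions

We use the five assumptions of [1]. Let $\mathcal F^r$ and $\mathcal F'^r$ be the histories just before $\mathbf h_g^r$ and $\mathbf h_f^r$ are drawn.

**A1.** The maps $f_i,\nabla f_i,\nabla g_i,\nabla^2g_i$ are Lipschitz, uniformly in $i$.

**A2.** The graph is connected.

**A3.** Given $\mathcal F^r$, the $h_{g,i}^r$ are independent and unbiased, with variances at most $\sigma_g^2$. Given $\mathcal F'^r$, the $h_{f,i}^r$ are independent, with variances at most $\sigma_f^2$ and biases of norm at most $\varepsilon\le1$.

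**A4.** Each $f_i(x,y^*(x))$ is bounded below.

**A5.** Each $g_i(x,\cdot)$ is $\mu_g$-strongly convex.

A3 spells out the sampling model used in the proof of [1]. Independence gives its variance factors $1/n$, and $\varepsilon$ is the bias in its (24). Section A.2 verifies that $\mathcal O(\log(nT))$ samples give $\varepsilon^2\le1/\sqrt{nT}$.

We write $P\lesssim Q$ if $P\le CQ$ for a constant $C$ depending only on $m,\sigma_f,\sigma_g,\mu_g$ and the Lipschitz constants in A1.

### 3.2 Convergence Rates of SLAM

For a random sequence, write $\mathcal M[u^r]=\frac1T\sum_{r=1}^T\mathbb E|u^r|^2$. With $D=\frac1n\sum_iD_i$, define the *gradient mismatch*

$$
B=\sup_x\|D(x,y^*(x))-\nabla F(x)\|.\tag{6}
$$

The initialization enters only through

$$
\begin{aligned}
\Delta={}&F(\bar x^1)-\inf F+g(\bar x^1,\bar y^1)-\min_yg(\bar x^1,y)\\
&+|\tilde{\mathbf x}^1|^2+|\tilde{\mathbf y}^1|^2+\frac1n\sum_i\|\nabla_yg_i(\bar x^1,y^*(\bar x^1))\|^2 .
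\end{aligned}
$$

**Theorem 1.** *Assume A1–A5, $\gamma\ge1$ and $\tau_f,\tau_g\ge\rho\sigma_{\max}$. Put*

$$
\Gamma=\Big(\frac{\max\{1,\tau_f,\tau_g\}}{\rho\sigma_{\min}}\Big)^4\ge1,\qquad
\Lambda=\Gamma\Big(b^2+\frac\Delta T\Big).
$$

*There is $c\in(0,1]$, depending only on the constants allowed in $\lesssim$, such that if $a\le cb$ and $\Gamma b^2\le c$, then for every $T\ge1$,*

$$
\mathcal M[\tilde{\mathbf x}^r]+\mathcal M[\tilde{\mathbf y}^r]\lesssim\Lambda,\tag{7}
$$

$$
\mathcal M[\nabla F(\bar x^r)]+\mathcal M[\bar y^r-\bar y^*(\mathbf x^r)]
\lesssim B^2+\varepsilon^2+\frac{\Delta}{aT}+\frac ba\Big(\frac bn+\Lambda\Big).\tag{8}
$$

**Corollary 1** (Theorem 1 of [1], corrected). *Assume A1–A5 and $B=0$. Choose $a=a_0\sqrt{n/T}$ and $b=b_0\sqrt{n/T}$ with $0<a_0\le cb_0$. Let $\rho$ and $\tau_f,\tau_g\ge\rho\sigma_{\max}$ be independent of $T$. Let $\varepsilon^2\le1/\sqrt{nT}$, for which a UL mini-batch of size $\mathcal O(\log(nT))$ suffices. Then for all sufficiently large $T$,*

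$$
\begin{aligned}
\text{UL:}\quad&\frac1T\sum_{r=1}^T\mathbb E\big[\|\nabla F(\bar x^r)\|^2+\|\mathbf A\mathbf x^r\|^2\big]=\mathcal O\Big(\frac1{\sqrt{nT}}\Big),\\
\text{LL:}\quad&\frac1T\sum_{r=1}^T\mathbb E\big[\|\bar y^r-\bar y^*(\mathbf x^r)\|^2+\|\mathbf A\mathbf y^r\|^2\big]=\mathcal O\Big(\frac1{\sqrt{nT}}\Big).
\end{aligned}
$$

*It suffices that $T\ge C\max\{\sigma_{\max}^2\Gamma^2n^5,\ n\tau_g^2\}$. Both $C$ and the constants in $\mathcal O$ depend only on $a_0,b_0,\Delta$ and the constants allowed in $\lesssim$. The two consensus bounds hold even if $B\ne0$.*

*Remark 1 (the correction).* In the Hessian-free case, $B=0$ automatically. Otherwise [1] assumes

$$
\|\nabla^2_{yy}g_i(x,y)-\nabla^2_{yy}g(x,y')\|\le L_g\|y-y'\|.
$$

Taking $y=y'$ shows that all $\nabla^2_{yy}g_i$ equal a common matrix $H(x,y)$. At $(x,y^*(x))$ we then have

$$
D-\nabla F=-\frac1n\sum_i(\nabla^2_{xy}g_i-\nabla^2_{xy}g)\,H^{-1}(\nabla_yf_i-\nabla_yf).
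$$

Thus $B=0$ if the hypothesis of [1] is imposed on the mixed block $\nabla^2_{xy}g_i$ as well, or if the $\nabla_yf_i$ agree.

The proof in [1] uses $B=0$ without stating it. Its formula (18) differentiates $f_i$ with respect to $x_i$ only, although $f_i$ depends on every $x_j$ through the LL solution. Its steps (153) and (158) then identify the average of these expressions with $\nabla F$.

*Remark 2 (the parameters).* The conditions on $\gamma,\tau_f,\tau_g$ and $a/b$ correspond to (39b)–(39d) and (167) in [1]. Section 4 shows that a restriction on $a/b$ and a lower bound on $T$ are both necessary.

## 4 Necessity of the Conditions

This section is not used in the proof. The first three examples use scalar variables and exact gradients.

**The printed UL claim fails.** Take $n=2$ and

$$
g_1=\tfrac12(y-x)^2,\quad g_2=\tfrac12(y+x)^2,\quad f_1=\sin y-\theta\sin x,\quad f_2=-\sin y-\theta\sin x.
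$$

A1–A5 and the Hessian hypothesis of [1] hold. We have $y^*=0$, $F=-\theta\sin x$ and $D_1=D_2=\cos y-\theta\cos x$. For $\theta=1$, SLAM started at the origin never moves, yet $|F'(0)|=1$.

Defining the gradient by formula (18) of [1] does not rescue the statement. For $\theta=0$, that formula equals $1$ at every consensus point.

**The LL claim also needs the correction.** Take $g_1=\frac12(y-2x)^2$, $g_2=\frac12y^2$ and $f_1=-f_2=y-x$. Then $y^*(x)=x$ and $f_i(x,y^*(x))=0$, and the same hypotheses hold, but $D_1=D_2=1$. Starting from the origin, (4) gives

$$
\bar y^r-\bar x^r=\frac ab\big(1-(1-b)^{r-1}\big).
$$

With the step sizes of Corollary 1, the averaged squared LL error tends to $(a_0/b_0)^2$.

**The ratio $a/b$ must depend on the problem.** Fix $n,a_0,b_0$, and let $\kappa=b_0/a_0$. Give every node $g_i=\frac12(y-x)^2$ and the same smooth, compactly supported $f_i$, equal to $\kappa(y^2-x^2/2)$ on a large ball. Then $B=0$. From a nonzero consensus start, with $u=x-y$, the iteration inside the ball is

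$$
u^{r+1}=u^r-by^r-2b^2u^r,\qquad y^{r+1}=y^r+bu^r.
$$

Each step multiplies $u^2+y^2$ by $1+\mathcal O(b^2)$. Since $Tb^2$ is fixed, this quantity stays between two positive constants for all large $T$. The ball can therefore be chosen independently of $T$, and $|F'(x)|^2+|y-y^*(x)|^2=\kappa^2x^2+u^2$ stays bounded away from zero.

**The term $B^2$ is attained.** Take any problem satisfying the assumptions, and any $x_0$. Put $y_0=y^*(x_0)$ and $v=D(x_0,y_0)-\nabla F(x_0)$. Make the replacements

$$
g_i\leftarrow g_i-\langle\nabla_yg_i(x_0,y_0),y\rangle,\qquad
f_i\leftarrow f_i-\sin\langle D_i(x_0,y_0),x-x_0\rangle .
$$

They preserve the assumptions and leave $g$, $\nabla^2g_i$, $\nabla_yf_i$ and the mismatch unchanged. All local directions now vanish at $(x_0,y_0)$. With exact gradients, SLAM started there stays there, while $\nabla F(x_0)=-v$. Hence any condition on $g,\nabla^2g_i,\nabla_yf_i$ that guarantees the UL claim must imply $B=0$.

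**The horizon must be large.** Suppose each $h_{f,i}^r$ has conditional variance $\sigma_f^2>0$. Independence gives

$$
\mathbb E\|\mathbf A\mathbf x^{r+1}\|^2\ge2|\mathcal E|a^2\sigma_f^2\ge a_0^2\sigma_f^2\,n^2/T.
$$

For $T\ge2$, a consensus bound $\mathcal O(1/\sqrt{nT})$ that is uniform in $n$ therefore requires $T=\Omega(n^5)$.

## 5 Concluding Remark

The rate of SLAM follows from an SGD inequality for the network average and an energy inequality for the deviations. The dual variables compensate for heterogeneous gradients, but they cannot remove a bias in the average of the local implicit gradients. When that bias vanishes, all four conclusions of [1, Theorem 1] hold, with linear speedup.

# Supplementary Material

## A Preliminaries

### A.1 The Potential Function

Define

$$
V(x,y)=F(x)+g(x,y)-g(x,y^*(x))\ \ge\ \inf F .
$$

**Lemma 1.** *Under A1 and A5, the maps $D_i$, $y^*$ and $\nabla V$ are Lipschitz with constants $\lesssim1$. Also $\|D_i\|\lesssim1$, $B\lesssim1$ and $\nabla_yV=\nabla_yg$. At every $(x,y)$,*

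$$
\|y-y^*(x)\|+\|\nabla_xV-\nabla F(x)\|\lesssim\|\nabla_yV\|,\qquad
\|D-\nabla_xV\|\lesssim B+\|\nabla_yV\|.\tag{9}
$$

*Proof.* By A1, $\nabla f_i$ and $\nabla^2g_i$ are bounded and Lipschitz. So is $[\nabla_{yy}^2g_i]^{-1}$, by A5 and the identity $H^{-1}-H'^{-1}=H^{-1}(H'-H)H'^{-1}$. Sums and products of bounded Lipschitz maps are bounded and Lipschitz. This covers $D_i$, and also the map $\Phi$ obtained by putting $f,g$ in place of $f_i,g_i$ in (2).

The implicit function theorem, applied to $\nabla_yg(x,y^*(x))=0$, shows that $y^*$ has the bounded Jacobian $-[\nabla^2_{yy}g]^{-1}\nabla^2_{yx}g$. Hence $y^*$ is Lipschitz, and $\nabla F(x)=\Phi(x,y^*(x))$ is bounded and Lipschitz. In particular $B\lesssim1$. The chain rule gives

$$
\nabla_xV=\nabla F(x)+\nabla_xg(x,y)-\nabla_xg(x,y^*(x)),\qquad \nabla_yV=\nabla_yg(x,y).
$$

Thus $\nabla V$ is Lipschitz and $\|\nabla_xV-\nabla F\|\lesssim\|y-y^*(x)\|$. By (6), $\|D-\nabla F\|\lesssim B+\|y-y^*(x)\|$. Strong convexity gives $\mu_g\|y-y^*(x)\|\le\|\nabla_yg(x,y)\|$, and (9) follows. ∎

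### A.2 The Mini-batch Size

For completeness, we check A3 for the truncated Neumann estimator [16, 17]. Hats denote independent unbiased samples of bounded variance at the current point. Let $H=\nabla^2_{yy}g_i$ and $\mathbb E\|\hat H_j\|^2\le M^2$, and put $t=\mu_g/M^2$. Set

$$
v_0=\hat\nabla_yf_i,\qquad v_j=(I-t\hat H_j)v_{j-1},\qquad
h_{f,i}=\hat\nabla_xf_i-t\,\hat\nabla^2_{xy}g_i\sum_{j=0}^{J-1}v_j .
$$

Expanding the square gives $\mathbb E\|v_j\|^2\le(1-\mu_g^2/M^2)\,\mathbb E\|v_{j-1}\|^2$. By Minkowski's inequality, $h_{f,i}$ has a second moment bounded uniformly in $J$.

Telescoping the means gives $t\sum_{j<J}\mathbb Ev_j=H^{-1}(\nabla_yf_i-\mathbb Ev_J)$. The bias is therefore $\mathcal O\big((1-\mu_g^2/M^2)^{J/2}\big)$, and $J=\mathcal O(\log(nT))$ achieves $\varepsilon^2\le1/\sqrt{nT}$.

## B Convergence Analysis

Lemma 2 bounds the deviations in (5) along every sample path. It splits the input into a part $\mathbf w$ that enters through its size and a part $\mathbf s$ that enters only through its initial value and increments. We apply it to both levels and then write the SGD inequality for $V$.

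### B.1 Energy Inequality for the Consensus Process

**Lemma 2.** *Assume A2. Let $\tau\ge\rho\sigma_{\max}$, $0<\eta\le1/\tau$ and $0<\delta\le\rho\sigma_{\min}/\max\{1,\tau\}$. If (5) holds with $\mathbf h^r=\mathbf s^r+\mathbf w^r$, then*

$$
\sum_{r=1}^{T+1}|\tilde{\mathbf u}^r|^2\le\frac{50}{\delta^4}\Big(|\tilde{\mathbf u}^1|^2+\eta|\mathbf s^1|^2+\sum_{r=1}^T\big(\eta^2|\mathbf w^r|^2+|\mathbf s^{r+1}-\mathbf s^r|^2\big)\Big).
$$

*Proof.* Removing the average commutes with $\mathbf L$ and does not increase norms, so we may assume that all vectors have average zero. On that subspace,

$$
0\preceq\mathbf W\preceq(1-\delta)\mathbf I,\qquad
\eta\rho\mathbf L\preceq\mathbf I-\mathbf W,\qquad
0\prec\mathbf K:=(\rho\mathbf L)^{-1}\preceq\delta^{-1}\mathbf I.
$$

Use the inner product associated with $|\cdot|$, and write $|\mathbf v|_{\mathbf P}^2=\langle\mathbf v,\mathbf P\mathbf v\rangle$.

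Let $\mathbf d^1=0$ and $\mathbf d^{r+1}=\mathbf K(\mathbf s^{r+1}-\mathbf s^r)$. The shifted variables $\mathbf U^r=\mathbf u^r+\mathbf d^r$ and $\mathbf Z^r=\mathbf z^r+\mathbf s^r$ satisfy

$$
\mathbf U^{r+1}=\mathbf W\mathbf U^r-\eta\mathbf Z^r+\mathbf e^r,\qquad
\mathbf Z^{r+1}=\mathbf Z^r+\rho\mathbf L\mathbf U^{r+1},
$$

where $\mathbf e^r=\mathbf d^{r+1}-\mathbf W\mathbf d^r-\eta\mathbf w^r$. Pair the first equation with $2\mathbf U^{r+1}$, and take the squared $\mathbf K$-norm of the second:

$$
\begin{aligned}
2|\mathbf U^{r+1}|^2&\le|\mathbf U^r|_{\mathbf W}^2+|\mathbf U^{r+1}|_{\mathbf W}^2-2\eta\langle\mathbf Z^r,\mathbf U^{r+1}\rangle+2\langle\mathbf e^r,\mathbf U^{r+1}\rangle,\\
\eta|\mathbf Z^{r+1}|_{\mathbf K}^2&=\eta|\mathbf Z^r|_{\mathbf K}^2+2\eta\langle\mathbf Z^r,\mathbf U^{r+1}\rangle+|\mathbf U^{r+1}|^2_{\eta\rho\mathbf L}.
\end{aligned}
$$

When these are added, the terms $\langle\mathbf Z^r,\mathbf U^{r+1}\rangle$ cancel. So $Q^r=|\mathbf U^r|^2_{\mathbf W}+\eta|\mathbf Z^r|^2_{\mathbf K}\ge0$ obeys

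$$
Q^{r+1}-Q^r\le-|\mathbf U^{r+1}|^2_{\mathbf I-\mathbf W}+2\langle\mathbf e^r,\mathbf U^{r+1}\rangle
\le-\frac\delta2|\mathbf U^{r+1}|^2+\frac2\delta|\mathbf e^r|^2 .
$$

Summing over $r$ gives

$$
\sum_{r=1}^T|\mathbf U^{r+1}|^2\le\frac2\delta Q^1+\frac4{\delta^2}\sum_{r=1}^T\big(6|\mathbf d^{r+1}|^2+3\eta^2|\mathbf w^r|^2\big).
$$

To finish, use $|\mathbf u^{r+1}|^2\le2|\mathbf U^{r+1}|^2+2|\mathbf d^{r+1}|^2$, together with $Q^1\le|\mathbf u^1|^2+\eta|\mathbf s^1|^2/\delta$, $|\mathbf d^{r+1}|\le|\mathbf s^{r+1}-\mathbf s^r|/\delta$ and $\delta\le1$. ∎

### B.2 Proof of Theorem 1

Write

$$
(G_x^r,G_y^r)=\nabla V(\bar x^r,\bar y^r),\qquad S=\mathcal M[G_y^r],\qquad
N=\mathcal M[\tilde{\mathbf x}^r]+\mathcal M[\tilde{\mathbf y}^r]+\mathcal M[\tilde{\mathbf y}^{r+1}].
$$

All second moments are finite by induction, since the updates have conditional means of at most linear growth and bounded variances. The constants in $\lesssim$ do not depend on $c$, which we take small enough for the three uses below. Note that $a\le b\le\sqrt c\le1$.

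#### B.2.1 Consensus Violation at Both Levels

Apply Lemma 2 with $\delta=\Gamma^{-1/4}$ and take expectations.

At the UL, choose $\mathbf s^r=0$. Since the $D_i$ are bounded, A3 gives $\mathcal M[\mathbf h_f^r]\lesssim1$. Hence $\mathcal M[\tilde{\mathbf x}^r]\lesssim\Lambda$.

At the LL, choose $s_i^r=\nabla_yg_i(\bar x^r,y^*(\bar x^r))$ and $\mathbf w^r=\mathbf h_g^r-\mathbf s^r$. By Lipschitz continuity, A3, (4) and (9),

$$
\mathcal M[\mathbf s^{r+1}-\mathbf s^r]\lesssim a^2,\qquad
\mathcal M[\mathbf w^r]\lesssim1+N+\mathcal M[\bar y^r-y^*(\bar x^r)]\lesssim1+N+S.\tag{10}
$$

The two applications together give $N\lesssim\Lambda+\Gamma b^2(N+S)$. Since $\Gamma b^2\le c$, for small $c$ we can absorb the term in $N$:

$$
N\lesssim\Lambda+\Gamma b^2S.\tag{11}
$$

#### B.2.2 Descent of the Potential

Let $p^r=\mathbb E[\bar h_f^r\mid\mathcal F'^r]$ and $q^r=\mathbb E[\bar h_g^r\mid\mathcal F^r]$. We first compare these directions with $\nabla V$.

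Optimality of $y^*(\bar x^r)$ gives $\bar s^r=0$, so $\bar y^{r+1}-\bar y^r=-b\bar w^r$. Thus $D_i$ is evaluated at a point that differs from $(\bar x^r,\bar y^r)$ by $(\tilde x_i^r,\ \tilde y_i^{r+1}-b\bar w^r)$. For $\nabla_yg_i$ the difference is $(\tilde x_i^r,\tilde y_i^r)$. Lipschitz continuity, A3, (9) and (10) now give

$$
\mathcal M[p^r-G_x^r]\lesssim B^2+\varepsilon^2+b^2+N+S,\qquad
\mathcal M[q^r-G_y^r]\lesssim N.\tag{12}
$$

Let $L_V$ be the Lipschitz constant of $\nabla V$, and take $c$ small enough that $L_Vb\le1$. Put $V^r=V(\bar x^r,\bar y^r)$. The vector $(G_x^r,G_y^r)$ is measurable with respect to $\mathcal F^r\subseteq\mathcal F'^r$. By independence, $\bar h_f^r$ and $\bar h_g^r$ have conditional variances at most $\sigma_f^2/n$ and $\sigma_g^2/n$. Smoothness of $V$ along (4) therefore gives

$$
\mathbb E[V^{r+1}-V^r]\le\mathbb E\Big[-a\langle G_x^r,p^r\rangle+\frac a2\|p^r\|^2-b\langle G_y^r,q^r\rangle+\frac b2\|q^r\|^2\Big]+\frac{L_Vb^2(\sigma_f^2+\sigma_g^2)}{2n}.
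$$

Use $-2\langle G,p\rangle+\|p\|^2=\|p-G\|^2-\|G\|^2$, average over $r$, and recall that $V\ge\inf F$:

$$
a\,\mathcal M[G_x^r]+bS\lesssim\frac\Delta T+\frac{b^2}n+a\,\mathcal M[p^r-G_x^r]+b\,\mathcal M[q^r-G_y^r].
$$

Insert (12) and then (11), noting that $b^2\le\Lambda$. The coefficient of $S$ on the right is $\lesssim a+\Gamma b^3\le2cb$, so for small $c$ this term is absorbed on the left. We obtain

$$
a\,\mathcal M[G_x^r]+bS\lesssim a(B^2+\varepsilon^2)+\frac\Delta T+\frac{b^2}n+b\Lambda.\tag{13}
$$

#### B.2.3 The KKT Residuals

Multiply (13) by $b$. Since $B,\varepsilon\lesssim1$ and $b^2\Lambda\le b^2+\Delta/T$, we get $b^2S\lesssim b^2+\Delta/T$. Then (11) gives $N\lesssim\Lambda$, which proves (7).

By (9), $\|\nabla F(\bar x^r)\|\lesssim\|G_x^r\|+\|G_y^r\|$. Strong convexity of $\frac1n\sum_ig_i(x_i^r,\cdot)$ gives

$$
\mu_g\|\bar y^r-\bar y^*(\mathbf x^r)\|\le\Big\|\frac1n\sum_i\nabla_yg_i(x_i^r,\bar y^r)\Big\|\lesssim\|G_y^r\|+|\tilde{\mathbf x}^r|.
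$$

The left side of (8) is therefore $\lesssim\mathcal M[G_x^r]+S+\Lambda$. Dividing (13) by $a$ and using $a\le b$ proves (8). ∎

### B.3 Proof of Corollary 1

For a suitable $C$, the stated lower bound on $T$ ensures $\gamma=1/(b\tau_g)\ge1$ and $\Gamma b^2\le c$. So Theorem 1 applies, with $\Lambda=\mathcal O(\Gamma n/T)$.

When $B=0$, the right side of (8) is $\mathcal O(1/\sqrt{nT}+\Gamma n/T)$. For any $B$, the inequality $\|\mathbf A\mathbf u\|^2\le n\sigma_{\max}|\tilde{\mathbf u}|^2$ and (7) bound both averaged consensus violations by $\mathcal O(\sigma_{\max}\Gamma n^2/T)$.

Since $\sigma_{\max}\ge1$ and $T\ge C\sigma_{\max}^2\Gamma^2n^5$, all these bounds are $\mathcal O(1/\sqrt{nT})$. ∎
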